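\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\App}{\mathrm{App}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\mse}{mse}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\agr}{agr}

\title{It Is Undecidable Whether Learning Saves Space in\\ Turnstile Low-Rank Approximation of Wide Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
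\maketitle

\begin{abstract}
Learning-based algorithms for low-rank approximation use a training set to choose the matrix $S$ in the sketch $SA$. We ask how much space a training set can save when {\em every} streaming algorithm is allowed. We consider one-pass algorithms for turnstile streams of polynomial length. The input is an $n\times d$ matrix with Gaussian columns whose covariance is drawn from the training set, and $d$ is sufficiently large.

For every rank $k$ and every rational accuracy $\eps\le 1/20$, we show that it is undecidable whether $O(kd)$ words suffice for a given training set, or whether every algorithm, linear or not, needs $\Omega(kd/\eps)$ words. The latter amount is achievable without training. Hence the optimal space per column cannot be computed to within any constant factor. The proof is a reduction from games with entangled players.

We also show that sketches of the form $SA$ can miss this entire saving. For an explicit training set with $n=\mathrm{poly}(k/\eps)$, every learned $S$ needs $\Omega(k/\eps)$ rows, as many as a random one, while a linear sketch that mixes the columns of $A$ needs only $kd+o(d)$ measurements.
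\end{abstract}

\section{Introduction}
An algorithm that runs many times on similar data can be tuned to that data, and a tuned algorithm is not subject to worst-case lower bounds. This idea has been especially appealing for streaming problems, where those lower bounds are often tight.

Low-rank approximation is a central example. Given an $n\times d$ matrix $A$, the goal is to find a rank-$k$ projection $\Pi$ with
\[
\|A-A\Pi\|_F^2\le(1+\eps)\|A-[A]_k\|_F^2,
\]
where $[A]_k$ is the best rank-$k$ approximation of $A$. The standard method maintains the sketch $SA$ for a random matrix $S$ with $O(k/\eps)$ rows \cite{Sar06,CW09}. In a {\em turnstile} stream, where $A$ arrives as a sequence of additive updates, the worst-case one-pass space is $\Theta(kd/\eps)$ words for large $d$ \cite{BWZ16}.

Indyk, Vakilian and Yuan \cite{IVY19} proposed to learn $S$ from a training set. In their experiments a learned matrix reached the accuracy of a random one with far fewer rows, and thus in less space. They also asked whether the approach extends to non-linear sketches.

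Their work raises two basic questions. Can one tell from a training set how much space learning can save? And is learning the matrix $S$ the right way to obtain that saving, just as a random $S$ is the right choice in the worst case?

\paragraph{Our Results.} We answer both questions negatively for one-pass turnstile algorithms on wide matrices. A training set $\Tr=\{A_1,\dots,A_N\}$ defines the input $A=A_jG$, where $j$ is uniform and $G$ is a Gaussian matrix with $d$ columns. Accuracy is measured in expectation, streams have length polynomial in $d$, and the bounds hold for all sufficiently large $d$. Section~\ref{sec:prelim} gives the details.

Our main result (Theorem~\ref{thm:main}) holds for each fixed $k$ and rational $\eps\le1/20$. From a Turing machine we compute a training set with the following properties.
\begin{itemize}
\item If the machine halts, a linear sketch of $O(kd)$ words achieves accuracy $\eps$.
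\item If it does not halt, every algorithm with accuracy $\eps$ needs $\Omega(kd/\eps)$ words. The algorithm may be non-linear, may know the training set and may use unlimited time.
\end{itemize}
The constants are absolute. So no procedure can distinguish training sets that remove the factor $1/\eps$ from training sets that save at most a constant factor.

Our second result (Theorem~\ref{thm:sep}) is an explicit training set with $n=\mathrm{poly}(k/\eps)$ on which $O(kd)$ words suffice, although every matrix $S$ needs $\Omega(k/\eps)$ rows. This may be unexpected, since the columns of the input are exchangeable and it seems natural to sketch them all in the same way. The better sketch adds up entries from different columns.

Mixing columns is also the source of undecidability. The sketch $SA$ attaches a few numbers to each row of $A$. A sketch that mixes $b$ columns attaches a {\em matrix} with $b$ columns to each row, and these matrices need not commute. We index the rows by the question--answer pairs of a two-player game. The measurements of a perfect entangled strategy then form a good sketch. Conversely, every linear sketch that is much better than a random one yields an entangled strategy of non-negligible value. The two situations cannot be told apart, by the theorem $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY20}. The streaming algorithms themselves are classical. To cover non-linear algorithms, we convert them into linear sketches with a constant-factor loss, provided that the training matrices have full row rank (Theorem~\ref{thm:linear}).

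Two limitations should be kept in mind. The undecidability concerns the behavior as $d$ grows, and not any single width. Also, our lower bounds use additive updates, so they do not apply to algorithms such as Frequent Directions \cite{Lib13} that require the matrix to arrive row by row.

\subsection{Related work}
Later work on learned sketches trains $S$ from few samples \cite{IWW21}, learns its sparsity pattern \cite{LLLVW23}, and bounds the sample complexity \cite{BIW22,SO23}. These papers work within a prescribed family of sketching matrices, and \cite{BIW22} leaves the computational complexity of training open. Aamand et al.\ \cite{ACGSW25} add predictions to Frequent Directions. We compare instead with the best turnstile algorithm for the distribution.

Undecidability is known in information theory, for the solvability of network coding \cite{Li22} and for the capacity of various channels; see \cite{EP18,GNC} and the references in the latter. We are not aware of an earlier result of this kind for the space of a streaming problem. Other gap problems derived from $\mathrm{MIP}^*=\mathrm{RE}$ appear in \cite{MS25,MSS25}.

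Several of our ideas have precedents. Coding across blocks is known to help in index coding \cite{AHLSW08}, and confining noise to a small subspace is the idea of interference alignment \cite{CJ08}. Representing the labels of a game by coordinates is standard in geometric hardness proofs \cite{GRSW12,BRS15}. The strategy that we extract from a sketch is a matrix version of the one behind the collision value of \cite{DS14}. The principle that turnstile algorithms can be made linear is due to Ganguly \cite{Gan08} and Li, Nguyen and Woodruff \cite{LNW14}; see \cite{HLY19,KP20,GLWYZ25,JLY26} for refinements and limitations. Theorem~\ref{thm:linear} is a version of this principle. We include a short proof, which conditions on a transcript as in \cite{HLY19}, because we cannot afford to lose a logarithmic factor.

\section{Preliminaries}\label{sec:prelim}
\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. All projections are orthogonal. For a projection $\Pi$ of rank at most $k$, the {\em excess loss} is
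\[
\ex(A,\Pi)=\|A-A\Pi\|_F^2-\|A-[A]_k\|_F^2=\max_{\Pi'}\tr\big((\Pi'-\Pi)A^\top A\big),
\]
where $\Pi'$ also has rank at most $k$. It lies in $[0,\|A\|_F^2]$. The second expression gives
\begin{equation}\label{eq:perturb}
|\ex(A+E,\Pi)-\ex(A,\Pi)|\le 2k\|E\|\,(2\|A\|+\|E\|).
\end{equation}

\paragraph{Input distribution.} A training set $\Tr$ is a finite list $A_1,\dots,A_N$ of rational $n\times r$ matrices. Repetitions are allowed, so any rational probability weights can be represented. With $j$ uniform in $[N]$, let
\[
\App=\E_j\|A_j-[A_j]_k\|_F^2 .
\]
The distribution $\D_d$ is the law of $A=A_jG$, where $G\in\R^{r\times d}$ has independent $\mathcal N(0,1/d)$ entries. The notation $o(\cdot)$ refers to $d\to\infty$ with $\Tr$ and $k$ fixed. In lower bounds it is uniform over algorithms.

\paragraph{Streaming algorithms.} Let $\lfloor A\rfloor$ be $A$ with its entries rounded down to multiples of $d^{-20}$. A {\em stream} for $A$ is a sequence of at most $d^{20}$ additive updates to single entries, with sum $\lfloor A\rfloor$. Each update is a multiple of $d^{-20}$ of absolute value at most $d^{20}$. An algorithm uses $m$ {\em words} if it keeps at most $m\log_2d$ bits between updates. It may depend arbitrarily on $\Tr$, on $d$, on the position in the stream and on a free random string. After one pass it outputs $\Pi$.

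The {\em error} of the algorithm is the expectation, over $A\sim\D_d$, of its expected excess loss on the worst stream for $A$. (An input that is too large to have a stream contributes zero. Such inputs have exponentially small probability.) The algorithm is {\em $\eps$-accurate} if its error is at most $\eps\cdot\App$.

\paragraph{Linear sketches.} A linear sketch with $m$ measurements is a linear map $\Phi:\R^{n\times d}\to\R^m$, together with an arbitrary randomized decoder that maps $\Phi(A)$ to $\Pi$. Its error is $\E\,\ex(A,\Pi)$, and $\eps$-accuracy is defined as above.

The algorithm trained in \cite{IVY19}, called SCW, uses the sketch $SA$. It computes an orthonormal basis $V$ of the row space of $SA$ and returns $[AV]_kV^\top$. This equals $A\Pi$ for a projection $\Pi$ onto a subspace of that row space. The {\em training error} of $S$ is the average excess loss of SCW over $\Tr$. A Gaussian $S$ with $O(k/\eps)$ rows has expected training error at most $\eps\cdot\App$ \cite{BDM14}.

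The loss of SCW depends on $A$ only through $AA^\top$, and under $\D_d$ this matrix converges to $A_jA_j^\top$. Thus $\D_d$ keeps the information that a learned $S$ can use. It randomizes the right singular vectors, so the answer cannot be memorized.

\section{Spiked Training Sets}\label{sec:spiked}
Both of our constructions consist of one strong direction and many weak ones. In this section we reduce low-rank approximation on such inputs to Gaussian estimation. From now on $0<\eps\le1/20$.

\begin{definition}
A list of rational matrices $B_j=[\,u_j\mid W_j\,]$ with $n_0$ rows and first columns $u_j$ is {\em $(\eps,R)$-spiked} if
\[
\|u_j\|^2=R\ \text{ and }\ \|W_j\|\le\frac{\eps\sqrt R}{24}\ \text{ for all } j,\qquad R\le\E_j\|W_j\|_F^2\le2R .
\]
Its {\em rank-$k$ training set} consists of the block-diagonal matrices $A_j=I_k\otimes B_j$.
\end{definition}

Since $R\le\|B_j\|^2\le R+\|W_j\|^2$, this training set satisfies
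\begin{equation}\label{eq:app}
0.9\,kR\le\App\le2kR .
\end{equation}

A {\em $b$-column sketch} with $m$ measurements is a linear map $\Phi:\R^{n_0\times b}\to\R^m$. For $w\in\R^{n_0}$, define $\Phi_w\in\R^{m\times b}$ by $\Phi_wg=\Phi(wg^\top)$. Let $\Gamma$ be a standard Gaussian matrix with $b$ columns and first row $g^\top$. Then
\begin{equation}\label{eq:channel}
\Phi(B_j\Gamma)=\Phi_{u_j}g+\xi,\qquad \xi\sim\mathcal N(0,\Sigma_j),\qquad \Sigma_j=\sum_{w\text{ a column of }W_j}\Phi_w\Phi_w^\top ,
\end{equation}
where $\xi$ is independent of $g$ given $j$. Define
\[
\mse(\Phi)=\frac1b\,\E\,\big\|g-\E[g\mid j,\Phi(B_j\Gamma)]\big\|^2 .
\]
For each $j$ the conditional mean is linear in $\Phi(B_j\Gamma)$. If $\Sigma_j$ is invertible, the conditional covariance of $g$ is $H_j^{-1}$, where
\begin{equation}\label{eq:H}
H_j=I_b+\Phi_{u_j}^\top\Sigma_j^{-1}\Phi_{u_j}.
\end{equation}
Discarding linearly dependent measurements, or applying an invertible map to the measurements, does not change $\mse(\Phi)$.

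An input $A=A_jG$ is a stack of $k$ blocks $B_jG_1,\dots,B_jG_k$. Placing them side by side gives $B_j[G_1\cdots G_k]$. In this way every linear sketch of $A$ is a $kd$-column sketch. Likewise, a matrix $S\in\R^{m\times kn_0}$, acting on a single column of $A$, is a $k$-column sketch with $m$ measurements. We denote it by $\Phi^S$.

\begin{lemma}\label{lem:spiked}
Let $\Tr$ be the rank-$k$ training set of an $(\eps,R)$-spiked list.
\begin{enumerate}
\item[(a)] Suppose that, for some $b$, there is a $b$-column sketch with $b$ measurements and $\mse<\eps/2$. Then for all large $d$ there is an $\eps$-accurate streaming algorithm that keeps $kd+o(d)$ linear measurements and uses at most $62kd$ words.
\item[(b)] Every linear sketch $\Phi$ has error at least $kR(\mse(\Phi)-\eps/4)-o(1)$ on $\D_d$.
\item[(c)] Every matrix $S$ has training error at least $kR(\mse(\Phi^S)-\eps/4)$.
\end{enumerate}
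\end{lemma}

\begin{proof}
Let $g_l^\top$ be the first row of $G_l$. The stack of the blocks $u_jg_l^\top$ has rank at most $k$ and norm at most $\sqrt R\|G\|$. It differs from $A$ by a matrix of norm at most $\|W_j\|\|G\|$. By \eqref{eq:perturb},
\begin{equation}\label{eq:loss}
\Big|\ex(A,\Pi)-R\sum_{l=1}^k\|(I-\Pi)g_l\|^2\Big|\le\frac{\eps kR}4\|G\|^2 .
\end{equation}
This holds for every matrix $G$. For the Gaussian one, $\E\|G\|^2=1+o(1)$.

(a) Fix the optimal linear estimators, one for each $j$. Their error is continuous in the coefficients of the sketch, so we may take these coefficients rational. Split the $kd$ columns into groups of $b$, ignore the remainder, and apply the sketch to each group. Also store the first $\lceil\sqrt d\,\rceil$ columns of $A$. There are $kd+o(d)$ counters, and each is maintained exactly in $60\log_2d+O(1)$ bits.

By the law of large numbers, the stored columns identify $A_jA_j^\top$ with probability $1-o(1)$. Failure adds $o(1)$ to the error, since $\E\|A\|_F^4$ is bounded. Among the indices with this Gram matrix, the decoder takes the one whose estimator has the least error. All these indices give the same law of $A$, so we may analyze the decoder as if it had found $j$. It computes estimates $\hat g_1,\dots,\hat g_k$ and outputs the projection onto their span. Rounding and the ignored columns contribute $o(1)$, so
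\[
\E\sum_l\|(I-\Pi)g_l\|^2\le\E\sum_l\|g_l-\hat g_l\|^2\le k\eps/2+o(1).
\]
By \eqref{eq:loss} and \eqref{eq:app}, the error is at most $\frac34\eps kR+o(1)\le\eps\cdot\App$ for large $d$.

(b) Given $j$ and $\Phi(A)$, the vector $g_l$ is Gaussian with some covariance $C_l\preceq I/d$, and it is independent of $\Pi$. Therefore $\E\|(I-\Pi)g_l\|^2\ge\E\tr C_l-k/d$. Since $\sum_l\E\tr C_l=k\cdot\mse(\Phi)$, the claim follows from \eqref{eq:loss}.

(c) Apply \eqref{eq:loss} with $G=I$, so that the $g_l$ are standard basis vectors. The quantity $\|(I-\Pi)g_l\|^2$ is at least the squared distance from $g_l$ to the row space of $SA_j$. For a standard Gaussian vector $z$, this squared distance is the variance of $\langle g_l,z\rangle$ given $SA_jz$. Summing over $l$ and averaging over $j$ gives $k\cdot\mse(\Phi^S)$.
\end{proof}

\section{Mixing Columns}\label{sec:sep}
In this section we show that the best matrix $S$ can be far from the best linear sketch. The example also illustrates the mechanism used in Section~\ref{sec:main}.

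\begin{theorem}\label{thm:sep}
For every $k\ge1$ and $0<\eps\le1/20$, there is an explicit training set of matrices with $n=\mathrm{poly}(k/\eps)$ rows such that:
\begin{enumerate}
\item[(i)] For all large $d$, some $\eps$-accurate streaming algorithm keeps $kd+o(d)$ linear measurements, in at most $62kd$ words.
\item[(ii)] Every matrix $S$ with training error at most $\eps\cdot\App$ has at least $k/(20\eps)$ rows. For large $d$, the same bound holds if the sketch $SA$ is $\eps$-accurate on $\D_d$ with any decoder.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\ell=\lceil1/\eps\rceil$, $h=(4k\ell)^2$ and $R=36\ell^2h$. Take $n_0=R^2$, and identify $\R^{n_0}$ with the $R\times R$ matrices. The index $j$ ranges over all pairs $(U,Z)$, where $U$ is an $R\times R$ signed permutation matrix and $Z\in\{\pm1\}^{R\times h}$ has columns $z_1,\dots,z_h$. Let $u_j=U$. The columns of $W_j$ are the matrices
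\[
z_pe_t^\top/\sqrt{hR},\qquad p\in[h],\ t\in[R].
\]
These are rational, $\|u_j\|^2=\|W_j\|_F^2=R$, and $\|W_j\|=\|Z\|/\sqrt{hR}\le1\le\eps\sqrt R/24$. So the list is $(\eps,R)$-spiked.

(i) Take $b=m=R$, and let $\Phi_w$ be $w$ itself, viewed as a matrix. In other words, the $s$-th measurement is the sum over $t$ of the entry in row $(s,t)$ and column $t$. By \eqref{eq:channel} the sketch equals $Ug+\xi$, where $\xi$ lies in the column space of $Z$. Let $P$ be the projection onto that space. Multiplying the sketch by $U^\top(I-P)$ gives $g-U^\top PUg$. Hence $\mse(\Phi)\le h/R<\eps/2$, and Lemma~\ref{lem:spiked}(a) applies.

(ii) We may assume that $S$ has $m\le k/\eps$ rows and that they are orthonormal. Write row $i$ as a tuple $(S_{i1},\dots,S_{ik})$ of $R\times R$ matrices, and let $M_{ii'}=\sum_lS_{il}S_{i'l}^\top$. Then $\|M_{ii'}\|_F\le1$, and $\tr M_{ii'}$ is $1$ if $i=i'$ and $0$ otherwise. The noise covariance of $\Phi^S$ satisfies
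\[
R\,(\Sigma_j)_{ii'}=\frac1h\sum_{p=1}^hz_p^\top M_{ii'}z_p .
\]
The terms are independent, with mean $\tr M_{ii'}$ and variance at most $2\|M_{ii'}\|_F^2$. Thus $\E\|R\Sigma_j-I\|_F^2\le2m^2/h\le1/8$. By Markov's inequality, $\Sigma_j\succeq I/(2R)$ for at least half of the matrices $Z$.

Fix such a $Z$. We have $\E_U\|\Phi^S_{u_j}\|_F^2=\sum_{i,l}\E_U\langle S_{il},U\rangle^2=m/R$, so $\E_U\tr H_j\le k+2m$. Jensen's inequality gives $\E_U\tr H_j^{-1}\ge k^2/(k+2m)$. Consequently
\[
\mse(\Phi^S)\ge\frac{k}{2(k+2m)} .
\]

If the training error is at most $\eps\cdot\App$, then $\mse(\Phi^S)\le2.5\eps$ by Lemma~\ref{lem:spiked}(c) and \eqref{eq:app}. The map $A\mapsto SA$ applies $\Phi^S$ to $d$ columns that are independent given $j$, so it has the same $\mse$. Therefore $\eps$-accuracy on $\D_d$ gives the same inequality for large $d$, by Lemma~\ref{lem:spiked}(b). In both cases $k+2m\ge k/(5\eps)$, which implies $m\ge k/(20\eps)$.
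\end{proof}

\section{Non-Linear Sketches}\label{sec:linear}
Next we show that, once columns may be mixed, non-linear algorithms gain at most constant factors.

\begin{theorem}\label{thm:linear}
Suppose that every matrix in $\Tr$ has full row rank. If a streaming algorithm uses $m$ words and has error $e$ on $\D_d$, then some linear sketch with at most $4m+o(d)$ measurements has error at most $2e+o(1)$.
\end{theorem}

The idea is to begin the stream with many tiny random updates. Given the memory states, their sum is nearly Gaussian. Its variance is large in all but $O(m)$ directions, and it hides the input wherever the variance is large.

\begin{proof}
Identify $n\times d$ matrices with vectors in $\R^\nu$, where $\nu=nd$. In this proof $O(\cdot)$ may depend on $\Tr$. Let $L=d^{16}$ and $s=d^{-7}$, and draw $X_1,\dots,X_L\sim\mathcal N(0,s^2I_\nu)$ independently of each other and of $A$. Feed the algorithm the entries of $\lfloor X_1\rfloor,\dots,\lfloor X_L\rfloor$, and then those of
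\[
\lfloor A\rfloor-\sum_i\lfloor X_i\rfloor=\Big\lfloor A-\sum_i\lfloor X_i\rfloor\Big\rfloor .
\]
With probability $1-o(1)$ this is a valid stream for $A$. Let the algorithm ignore invalid updates. Its expected excess loss is then at most $e+o(1)$.

Let the {\em transcript} $\tau$ consist of the random string and the memory states after each of the first $L$ matrices. It is independent of $A$. Fixing $\tau$ imposes a separate condition on each $X_i$, so the $X_i$ are independent given $\tau$. The output is a function of $\tau$ and $A-\sum_i\lfloor X_i\rfloor$.

{\em Few directions have small variance.} Let $C_i$ be the covariance of $X_i$ given $\tau$, and let $C=\sum_iC_i$. Gaussians maximize entropy for a given covariance, and the $X_i$ are independent. Hence
\[
-\frac12\sum_i\E\ln\det(C_i/s^2)\le\sum_iI(X_i;\tau)\le I(X_1,\dots,X_L;\tau)\le Lm\ln d .
\]
Since $Ls^2=d^2$, concavity of $\ln\det$ gives $\E\ln\det(C/d^2)\ge-2m\ln d$. Let $P$ be the projection onto the eigenvectors of $C$ with eigenvalue less than $d$, and let $\rho$ be its rank. Then $\ln\det(C/d^2)\le-\rho\ln d+\tr(C/d^2)$ and $\E\tr(C/d^2)\le\nu$. Therefore
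\begin{equation}\label{eq:rank}
\E\rho\le2m+\nu/\ln d=2m+o(d).
\end{equation}

{\em The sum is nearly Gaussian.} Given $j$, the columns of $A$ have covariance $A_jA_j^\top/d$. By the rank assumption this is at least $d^{-2}I$ for large $d$. So we can write $A=A'+Z$, where $Z\sim\mathcal N(0,d^{-2}I_\nu)$ is independent of $A'$. As $\E\|Z\|_F^2=n/d$, inequality \eqref{eq:perturb} shows that evaluating any output on $A'$ instead of $A$ changes its expected excess loss by $o(1)$.

The algorithm's output is a function of $\tau$ and $A'+Y$, where $Y=Z-\sum_i\lfloor X_i\rfloor$. Given $\tau$, let $\mu=-\sum_i\E[X_i\mid\tau]$ and let $Y'\sim\mathcal N(\mu,\,d^{-2}I+C)$ be independent of $A'$. We claim that the total variation distance between $Y$ and $Y'$, given $\tau$, has expectation $o(1)$.

Take a measurable $f$ with $|f|\le1$, and put $F(t)=\E f(Z-t)$. Differentiating the Gaussian density shows that the first and third derivatives of $F$ along unit vectors are $O(d)$ and $O(d^3)$. Removing the rounding therefore changes $F(\sum_i\lfloor X_i\rfloor)$ by $O(d\cdot L\sqrt\nu\,d^{-20})=o(1)$. Now follow Lindeberg's method, and replace the $X_i$ one at a time by independent Gaussians with the same conditional mean and covariance. The Taylor terms of order at most two agree. The centered third moment of the norm of the new Gaussian is $O((\tr C_i)^{3/2})$. So step $i$ costs
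\[
O(d^3)\cdot\E\big[\|X_i-\E[X_i\mid\tau]\|_F^3\;\big|\;\tau\big].
\]
These bounds do not depend on $f$. Their expected sum is $O(d^3Ls^3\nu^{3/2})=O(d^{-1/2})$, which proves the claim.

{\em The linear sketch.} The range of $I-P$ is invariant under the covariance of $Y'$, whose eigenvalues there are at least $d$. So for fixed $A'$ and $\tau$, the laws of $A'+Y'$ and $PA'+Y'$ are within total variation distance $\|A'\|_F/\sqrt d$. The excess loss is at most $\|A'\|_F^2$, and $\|A'\|_F$ has bounded moments and is independent of $\tau$. Altogether, replacing $A'+Y$ by $PA'+Y'$ changes the expected excess loss by $o(1)$.

A decoder that knows $\tau$ and $PA=PA'+PZ$ can generate $PA'+Y'$, with the correct joint law with $A'$. It adds an independent Gaussian with mean $\mu$ and covariance $d^{-2}(I-P)+C$. Thus each $\tau$ defines a linear sketch with $\rho$ measurements, and the error of this sketch has mean at most $e+o(1)$. For some $\tau$, both $\rho$ and the error are at most twice their means. With \eqref{eq:rank}, this proves the theorem.
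\end{proof}

\section{Undecidability}\label{sec:main}
We now prove the main result, in the streaming model of Section~\ref{sec:prelim}.

\begin{theorem}\label{thm:main}
Fix $k\ge1$ and a rational $0<\eps\le1/20$. There is a computable map from Turing machines $\M$ to training sets such that, for all sufficiently large $d$:
\begin{enumerate}
\item[(i)] If $\M$ halts, some $\eps$-accurate streaming algorithm for $\D_d$ uses at most $62kd$ words.
\item[(ii)] If $\M$ does not halt, every $\eps$-accurate streaming algorithm for $\D_d$ uses at least $kd/(200\eps)$ words.
\end{enumerate}
\end{theorem}

In particular, consider the least number of words per column needed for accuracy $\eps$, in the limit superior as $d\to\infty$. For every constant $c$ there is an $\eps$ for which no algorithm computes this number from $\Tr$ to within a factor $c$, even when $k=1$.

\subsection{Projection games}
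A {\em projection game} $\G$ has a rational distribution $\pi$ on finitely many question pairs $(x,y)$, and a map $p_{xy}:[R]\to[R']$ for each pair in the support. We assume that every question has positive probability. One player receives $x$ and answers $a\in[R]$. The other receives $y$ and answers $\beta\in[R']$. They win if $p_{xy}(a)=\beta$. The {\em entangled value} $\val^*(\G)$ is the supremum of the winning probability when the players share a finite-dimensional quantum state.

We use only the following consequence of this definition. Let $P_{x,a}$ and $Q_{y,\beta}$ be real positive semidefinite $m\times m$ matrices with $\sum_aP_{x,a}\preceq I$ and $\sum_\beta Q_{y,\beta}\preceq I$. They can be completed to measurements on a maximally entangled state, so
\begin{equation}\label{eq:value}
\E_{(x,y)}\sum_a\tr\big(P_{x,a}Q_{y,p_{xy}(a)}\big)\le m\cdot\val^*(\G).
\end{equation}
A {\em perfect strategy} consists of real projections $P_{x,a}$, $Q_{y,\beta}$ of some finite size, with $\sum_aP_{x,a}=\sum_\beta Q_{y,\beta}=I$, such that
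\begin{equation}\label{eq:perfect}
\sum_{a:\,p_{xy}(a)=\beta}P_{x,a}=Q_{y,\beta}\qquad\text{whenever }\pi(x,y)>0 .
\end{equation}

\begin{lemma}\label{lem:games}
From a Turing machine $\M$ and a rational $\delta>0$, one can compute a projection game $\G$ that has a perfect strategy if $\M$ halts, and satisfies $\val^*(\G)\le\delta$ otherwise.
\end{lemma}

This is a standard consequence of \cite{JNVWY20} and \cite{DSV15}; compare \cite{MS25}. Appendix~\ref{app:games} derives the exact form stated here. We can make $R$ as large as we wish by duplicating answers. This preserves the value, and a perfect strategy assigns the zero matrix to the new copies.

\subsection{The training set}
Set
\[
\eta=\eps/5,\qquad t=\lceil8/\eta^2\rceil,\qquad\delta=\eta^34^{-t-1}.
\]
Let $\G$ be a projection game with $R\ge(2/\eta)(24/\eps)^2$. The rows of our matrices are indexed by the pairs $(x,a)$. The index $j=(x,y,\sigma,F)$ is drawn by three independent choices:
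\begin{itemize}
\item a question pair $(x,y)\sim\pi$;
\item uniform signs $\sigma\in\{\pm1\}^R$;
\item a set $F\subseteq[R']$ that contains each element independently with probability $\eta$.
\end{itemize}
Let $u_j=\sum_a\sigma_ae_{(x,a)}$. Choose $W_j$ so that $W_jW_j^\top$ is diagonal, with the entry
\begin{equation}\label{eq:noise}
\eta\,\pi(x')+\eta^{-1}\pi(x'\mid y)\,\mathbf 1[p_{x'y}(a')\in F]
\end{equation}
in row $(x',a')$. The second term is zero if $\pi(x',y)=0$. Every non-negative rational is a sum of four rational squares, so we can compute a rational $W_j$ with four columns for each row.

Thus the signal occupies the rows of a single question $x$. Strong noise is spread over all the questions that could accompany $y$, but it affects only the answers that project into $F$. There is also weak noise in every row.

We have $\|u_j\|^2=R$, $\|W_j\|^2\le2/\eta$ and $\E_j\|W_j\|_F^2=(1+\eta)R$. So the list $B_j=[\,u_j\mid W_j\,]$ is $(\eps,R)$-spiked. Each $B_j$ has full row rank, because \eqref{eq:noise} is positive. For a sketch $\Phi$ we abbreviate $\Phi_{e_{(x,a)}}$ to $\Phi_{x,a}$.

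\begin{lemma}[From a strategy to a sketch]\label{lem:complete}
If $\G$ has a perfect strategy of size $b$, then some $b$-column sketch with $b$ measurements has $\mse\le2\eta$.
\end{lemma}

\begin{proof}
Take $\Phi_{x,a}=P_{x,a}$. Then $\Phi_{u_j}=\sum_a\sigma_aP_{x,a}$ is an orthogonal matrix. Let $Q=\sum_{\beta\in F}Q_{y,\beta}$, which is a projection. By \eqref{eq:perfect} and \eqref{eq:noise},
\[
\Sigma_j=\eta I+\eta^{-1}Q .
\]
That is, the strong noise from all questions $x'$ falls in one subspace. Estimate $g$ by multiplying the sketch by $\Phi_{u_j}^\top(I-Q)$. The mean squared error is $\tr Q+\eta\tr(I-Q)$. Since $\E_F\tr Q=\eta b$, the lemma follows.
\end{proof}

The next lemma is the main step. We use the sketch to define a strategy for the game. If every strategy is poor, then the noise from a random set $F$ is close to its mean. That mean is the average covariance of the signal, so the sketch cannot separate the two. Some care is needed because the matrices $\Phi_{x,a}$ may have very different scales.

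\begin{lemma}[From a sketch to a strategy]\label{lem:sound}
Suppose that $\val^*(\G)\le\delta$. For every $b$, every $b$-column sketch $\Phi$ with $m\le b/\eta$ measurements satisfies
\[
\mse(\Phi)\ge\frac{b}{2(b+2m)} .
\]
\end{lemma}

\begin{proof}
We may assume that $m\ge1$ and that the measurements are linearly independent. Put $T_{x,a}=\Phi_{x,a}\Phi_{x,a}^\top$ and $T_x=\sum_aT_{x,a}$. The matrix $\E_xT_x$ is invertible, and after a change of basis of the measurements it equals $I_m$. By \eqref{eq:noise}, the noise covariance depends only on $(y,F)$, and is
\begin{equation}\label{eq:Sigma}
\Sigma=\eta I+\eta^{-1}\,\E_{x'\mid y}\sum_{a:\,p_{x'y}(a)\in F}T_{x',a}.
\end{equation}

{\em Truncation.} Let $\rho_x(\kappa)$ be the number of eigenvalues of $T_x$ larger than $\kappa$. For every $\lambda\ge0$ we have $\sum_{i=1}^t2^i\,\mathbf 1[\lambda>2^i]\le2\lambda$. Hence $\sum_{i=1}^t2^i\,\E_x\rho_x(2^i)\le2m$. Fix $\kappa\in\{2,4,\dots,2^t\}$ for which $\rho_x=\rho_x(\kappa)$ satisfies
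\begin{equation}\label{eq:scale}
\kappa\,\E_x\rho_x\le2m/t\le\eta^2m/4 .
\end{equation}
Let $J_x$ be the projection onto the eigenvectors of $T_x$ with eigenvalue at most $\kappa$. Define
\[
\widetilde T_{x,a}=J_xT_{x,a}J_x,\qquad M_{y,\beta}=\E_{x\mid y}\sum_{a:\,p_{xy}(a)=\beta}\widetilde T_{x,a},\qquad M_y=\sum_\beta M_{y,\beta}.
\]
Then $\sum_a\widetilde T_{x,a}\preceq\kappa I$ and $M_y\preceq\kappa I$.

{\em The truncated noise is concentrated.} Apply \eqref{eq:value} to $\widetilde T_{x,a}/\kappa$ and $M_{y,\beta}/\kappa$. This gives
\[
\E_y\sum_\beta\|M_{y,\beta}\|_F^2=\E_{(x,y)}\sum_a\tr\big(\widetilde T_{x,a}M_{y,p_{xy}(a)}\big)\le\kappa^2m\delta .
\]
Let $\widetilde\Sigma=\eta^{-1}\sum_{\beta\in F}M_{y,\beta}$. Given $y$, this is a sum of independent terms, with mean $M_y$. So $\E\|\widetilde\Sigma-M_y\|_F^2\le\kappa^2m\delta/\eta$. Let $\Delta_1$ be the positive part of the symmetric matrix $M_y-\widetilde\Sigma$. By Cauchy--Schwarz and the choice of $\delta$,
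\begin{equation}\label{eq:D1}
M_y\preceq\widetilde\Sigma+\Delta_1,\qquad\E\tr\Delta_1\le m\kappa\sqrt{\delta/\eta}\le\eta m/2 .
\end{equation}

{\em Comparison with the true noise.} Fix $y$, $F$ and $x'$, and let $T$ be the inner sum in \eqref{eq:Sigma}. The matrix
\[
J_{x'}TJ_{x'}-T=-(I-J_{x'})T-J_{x'}T(I-J_{x'})
\]
has rank at most $2\rho_{x'}$. It is also bounded above by $J_{x'}TJ_{x'}\preceq\kappa I$. So its positive part has trace at most $2\kappa\rho_{x'}$. Let $\Delta_2$ be $\eta^{-1}$ times the average of these positive parts over $x'$ given $y$. By \eqref{eq:scale},
\begin{equation}\label{eq:D2}
\widetilde\Sigma\preceq\Sigma+\Delta_2,\qquad\E\tr\Delta_2\le2\eta^{-1}\kappa\,\E_x\rho_x\le\eta m/2 .
\end{equation}
Combining \eqref{eq:D1} and \eqref{eq:D2}, and using $\Sigma\succeq\eta I$, we obtain
\begin{equation}\label{eq:snr}
\E\tr(\Sigma^{-1}M_y)\le m+\eta^{-1}\,\E\tr(\Delta_1+\Delta_2)\le2m .
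\end{equation}

{\em The estimation error.} Let $\Psi=J_x\Phi_{u_j}$. Averaging first over $\sigma$ and then over $x$ gives $\E[\Psi\Psi^\top\mid y,F]=M_y$. So \eqref{eq:snr} says that $\E\tr(\Psi^\top\Sigma^{-1}\Psi)\le2m$.

Let $V$ be the projection of $\R^b$ onto the kernel of $(I-J_x)\Phi_{u_j}$. Then $\Phi_{u_j}V=\Psi V$, so the matrix $H_j$ of \eqref{eq:H} satisfies $\E\tr(VH_jV)\le b+2m$. Moreover $\tr V\ge b-\rho_x$, and \eqref{eq:scale} gives $\E\rho_x\le\eta^2m/8\le b/8$. Since $\tr V=\langle H_j^{-1/2},H_j^{1/2}V\rangle$, Cauchy--Schwarz yields
\[
(7b/8)^2\le(\E\tr V)^2\le\E\tr H_j^{-1}\cdot\E\tr(VH_jV)\le b\cdot\mse(\Phi)\cdot(b+2m).
\]
The lemma follows because $(7/8)^2\ge1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Compute the game of Lemma~\ref{lem:games}, duplicate answers until $R$ is large enough, and output the rank-$k$ training set of the list above.

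If $\M$ halts, Lemma~\ref{lem:complete} gives a sketch with $\mse\le2\eta<\eps/2$. Part (i) follows from Lemma~\ref{lem:spiked}(a).

Suppose that $\M$ does not halt, and consider an $\eps$-accurate algorithm with $m$ words. By Theorem~\ref{thm:linear} and \eqref{eq:app}, there is a linear sketch $\Phi$ with $m'\le4m+o(d)$ measurements and error at most $4\eps kR+o(1)$. By Lemma~\ref{lem:spiked}(b), $\mse(\Phi)\le5\eps$ for large $d$. Let $b=kd$. Either $m'>b/\eta$, or Lemma~\ref{lem:sound} gives $b+2m'\ge b/(10\eps)$. As $\eps\le1/20$, both cases imply $m'\ge b/(40\eps)$. Hence $m\ge kd/(160\eps)-o(d)$, which proves (ii).
\end{proof}

The proof also shows that a good sketch may have to mix very many columns. For a given $b$, the existence of a $b$-column sketch with $b$ measurements and $\mse<\eps/2$ is a polynomial inequality in the coefficients of the sketch and of its linear estimators. It is therefore decidable. For our training sets, such a $b$ exists exactly when $\M$ halts. So the least such $b$ is not bounded by any computable function of the training set.

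\section{Conclusions}
For one-pass turnstile low-rank approximation of wide matrices, it is undecidable whether a training set removes the factor $1/\eps$ from the space or saves only a constant factor. When the saving exists, it may be out of reach for every learned matrix $S$. We do not know whether the same undecidable gap occurs when the rows arrive one at a time. It would also be interesting to learn whether mixing a small number of columns helps on real data.

\appendix
\section{Missing Proofs of Section~\ref{sec:main}}\label{app:games}
We use two known results.

\begin{fact}[Ji, Natarajan, Vidick, Wright and Yuen \cite{JNVWY20}]\label{fact:mip}
From a Turing machine $\M$ one can compute a finite two-player game $\G_0$, with a rational question distribution, that has the following properties. If $\M$ does not halt, then $\val^*(\G_0)\le1/2$. If $\M$ halts, then there are projective measurements $(E^q_a)_a$ on a finite-dimensional space, one for each question $q$, such that for every question pair $(q,q')$ of positive probability, $E^q_a$ and $E^{q'}_{a'}$ commute, and their product is zero whenever the answer pair $(a,a')$ is rejected.
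\end{fact}

The measurements are those of the perfect ``projective, consistent and commuting'' strategy of \cite{JNVWY20}, restricted to the support of the shared state. See also \cite[Theorem~1.1]{BCV25}.

\begin{fact}[Dinur, Steurer and Vidick \cite{DSV15}]\label{fact:dsv}
There are absolute constants $c_1,c_2>0$ such that the $\ell$-fold parallel repetition of any projection game $\G$ satisfies
\[
\val^*(\G^{\otimes\ell})\le\big(1-c_1(1-\val^*(\G))^{c_2}\big)^{\ell/2}.
\]
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:games}]
It suffices to treat $\delta=0.99$. Indeed, a parallel repetition of a projection game is a projection game, tensor products of perfect strategies are perfect, and Fact~\ref{fact:dsv} reduces the value to any given $\delta$.

Compute $\G_0$ by Fact~\ref{fact:mip}. If some question pair of positive probability has no accepted answers, then $\M$ does not halt. In that case output the CHSH game, a projection game of value $\cos^2(\pi/8)<0.99$.

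Otherwise, define $\G$ by the usual oracularization. Draw $(q_1,q_2)$ as in $\G_0$, and draw $i\in\{1,2\}$ uniformly. The first player receives $(q_1,q_2)$ and must answer with an accepted pair $(a_1,a_2)$. The second player receives $(i,q_i)$, and they win if that player answers $a_i$. Duplicating answers makes all answer sets of the first player equally large.

If $\M$ halts, the projections $E^{q_1}_{a_1}E^{q_2}_{a_2}$ and $E^{q_i}_{a_i}$ satisfy \eqref{eq:perfect}. Replacing complex entries by real $2\times2$ blocks gives a perfect strategy.

Suppose that $\M$ does not halt, and take a strategy for $\G$ that loses with probability $\gamma_0$. By Naimark dilation we may assume that its measurements are projective. Pass to the Schmidt basis of the state and transpose the second player's matrices. Then there is a matrix $\Lambda\succeq0$ with $\|\Lambda\|_F=1$ such that outcomes with projections $P$ and $Q$ occur together with probability $\|P\Lambda Q\|_F^2$. For two families of Hermitian matrices define
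\[
\agr(P,Q)=\sum_a\tr(P_a\Lambda Q_a\Lambda).
\]
This is a positive semidefinite bilinear form. For projective measurements it is at most $1$, and
\begin{equation}\label{eq:agr}
\sum_a\|P_a\Lambda-\Lambda Q_a\|_F^2=2\,(1-\agr(P,Q)).
\end{equation}

Fix $(q_1,q_2)$. Let $P^1,P^2$ be the two marginals of the first player's measurement, and let $Q^i$ be the second player's measurement on $(i,q_i)$. Put $\gamma=\sum_{i=1}^2(1-\agr(P^i,Q^i))$, so that $\E\gamma=2\gamma_0$. By Cauchy--Schwarz, $\agr(Q^1,Q^1)\ge\agr(P^1,Q^1)^2\ge1-2\gamma$. Consider the four families
\[
Q^1_{a_1}\Lambda Q^2_{a_2},\qquad\Lambda Q^1_{a_1}Q^2_{a_2},\qquad P^1_{a_1}\Lambda Q^2_{a_2},\qquad P^1_{a_1}P^2_{a_2}\Lambda ,
\]
indexed by $(a_1,a_2)$, with the norm $(\sum_{a_1,a_2}\|\cdot\|_F^2)^{1/2}$. By \eqref{eq:agr}, consecutive families are at distance at most $2\sqrt\gamma$, $\sqrt{2\gamma}$ and $\sqrt{2\gamma}$. The last family vanishes on rejected pairs. Hence
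\[
\sum_{(a_1,a_2)\text{ rejected}}\|Q^1_{a_1}\Lambda Q^2_{a_2}\|_F^2\le(2+2\sqrt2)^2\gamma\le25\gamma .
\]
Since $Q^i$ depends only on $q_i$, the measurements $Q^1,Q^2$ form a strategy for $\G_0$ that loses with probability at most $50\gamma_0$. Thus $50\gamma_0\ge1/2$, and $\val^*(\G)\le0.99$.
\end{proof}

\end{document}
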